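# Partially Linear Single Index Models with Random Index Coefficients: Minimax Rates for Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the link of a partially linear single-index model (PLSiM) can be estimated when $q$ index coefficients vary randomly among $n$ subjects, each measured $m\ge2$ times. The index vector has unit length or unit first coefficient, and its random part is bounded with an unspecified distribution. The covariates are i.i.d. over visits and independent of the random effects and errors. Their unknown density is bounded, and bounded below near the origin. For links with Hölder smoothness $s\ge1$ and average derivative bounded away from zero, and under moment conditions on the errors, the minimax squared error on an interval around zero has order
$$(nm)^{-2s/(2s+1)}+\big(nm^{1+q/2}\big)^{-2s/(2s+1+q)}.$$
With bounded $m$, each random coefficient therefore costs one dimension, and a fully random index brings back the entire curse of dimensionality. For $q\ge1$, the univariate rate is attainable if and only if $m\gtrsim n^{2/(2s-1)}$. With Gaussian errors and a bounded random-effects density, the lower bound holds near every smooth link, even when everything else is known. For unit-length indices, the optimal estimator is built from the wave equation, and two visits suffice for root-$n$ estimation of the mean and covariance of the index vector.

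**KEY WORDS:** Balancing weights, curse of dimensionality, longitudinal data, minimax rate, mixed effects, phase transition, wave equation

**Short Title:** PLSiM with random index coefficients

## 1 Introduction

The appeal of the partially linear single-index model (Carroll et al., 1997) is that a regression on many covariates can be estimated as accurately as a curve. A link of smoothness $s$ admits the squared error rate $n^{-2s/(2s+1)}$ (Gaïffas and Lecué, 2007), whereas a general function of $d$ covariates admits only $n^{-2s/(2s+d)}$ (Stone, 1982). For repeated measurements, Ma, Liang and Tsai (2014) established the univariate rate with splines and quadratic inference functions. Related procedures appear in Lai et al. (2013) and Chen et al. (2015). In these works all subjects share one index vector. This is also true of the mixed model of Pang and Xue (2012), whose random effect is added outside the link. Yet one of the main reasons for measuring subjects repeatedly is that they respond differently to the covariates. Ma et al. (2014) close by proposing to let some of the linear or index coefficients be random. We ask whether the dimension reduction survives this change, and how many repeated measurements are needed to preserve it.

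Several neighboring problems are understood. Beran and Hall (1992), Hoderlein et al. (2010) and Gautier and Kitamura (2013) estimate the distribution of random coefficients when the link is known. Delaigle et al. (2006) and Bigot and Gadat (2010) recover an unknown curve whose argument is shifted by a random variable with a known distribution. Ke and Wang (2001) develop fitting methods for an unknown curve with normal random effects. Lewbel and Pendakur (2017) study identification when random coefficients enter an unknown function. The closest result on the number of visits is that of Cai and Yuan (2011). For a mean curve observed at random points with additive subject effects, they obtain the rate $(nm)^{-2s/(2s+1)}+n^{-1}$. We know of no earlier minimax rate for an unknown link with random index coefficients.

This article gives that rate for all $n,m\ge2$. We assume a normalized index with $q$ bounded random coefficients, a link with positive average derivative, and moment bounds on the errors. The covariates are exogenous and i.i.d. over visits, with a bounded density that is bounded below near the origin. If the random coefficients have spread $\sigma\le1$, the rate is
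$$(nm)^{-\frac{2s}{2s+1}}+\left(\frac{\delta^q}{nm}\right)^{\frac{2s}{2s+1+q}},\qquad \delta=\min(\sigma,m^{-1/2}). \tag{1.1}$$
Take $\sigma=1$ and $q\ge1$. With bounded $m$, the univariate link is as hard to estimate as a function of $q+1$ variables. As $m$ grows, the visits enter through $m^{1+q/2}$, so doubling them gains more in (1.1) than doubling the subjects. The univariate rate returns at $m\asymp n^{2/(2s-1)}$, a threshold free of $q$.

The argument has two main parts. For the lower bound, we construct many links that all resemble a single link observed with slightly more noise. The bound controls the full joint law of a subject's measurements. It uses the second-moment method (Ingster and Suslina, 2003) and Prouhet's signs (Allouche and Shallit, 1999). For the upper bound, we use the classical fact that plane waves in all directions solve the same wave equation (John, 1955). A kernel placed at the origin, where the random effects vanish, can then be carried to other index values without increasing its norm or estimating the random-effects distribution. We also use weighted average derivatives (Powell et al., 1989) and balancing weights of the kind studied by Hirshberg and Wager (2021).

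Section 2 gives the model, the estimators and their rates. Section 3 gives the lower bounds, and Section 4 discusses limitations. The Appendix contains the precise conditions and all proofs.

## 2 Models and Estimation Methods

### 2.1 Models

For subject $i=1,\dots,n$ and visit $j=1,\dots,m$, let
$$Y_{ij}=g(\beta_i^{\mathrm T}X_{ij})+\alpha_i^{\mathrm T}Z_{ij}+e_{ij}, \tag{2.1}$$
where $X_{ij}\in\mathbb R^d$ and $Z_{ij}\in\mathbb R^{d_2}$ have fixed dimensions. Write
$$\gamma_i=(1,\theta^{\mathrm T},b_i^{\mathrm T})^{\mathrm T},\qquad \theta\in\mathbb R^{d-1-q},\quad b_i\in\mathbb R^q,\quad 0\le q\le d-1.$$
The unknown vector $\theta$ is common to all subjects, while $b_i$ is random with unknown law $F$. We treat both customary normalizations:
$$\text{(S)}\quad \beta_i=\gamma_i/\|\gamma_i\|,\qquad\qquad \text{(A)}\quad \beta_i=\gamma_i.$$
Under (S), each $\beta_i$ lies in the parameter space of Ma et al. (2014). Their mean model is the case of $q=0$ and constant $\alpha_i$. Under (A), the index is a linear predictor with $q$ random slopes.

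We work under Conditions (C1)–(C3) of Appendix A.1, which say the following.

- The covariates are bounded, i.i.d., and independent of the random effects and errors. The density of $X_{ij}$ is bounded, and bounded below on the unit ball $\mathbb B$. The conditional covariance of $Z_{ij}$ is nondegenerate there. The covariate law is unknown and need not be smooth.
- The $b_i$ are bounded, and their support has diameter $O(\sigma)$ for a given $\sigma\in(0,1]$. The $\alpha_i$ and $e_{ij}$ have $\max(2s,4)$ moments, and the error covariance has bounded eigenvalues. Within a subject, $b_i$, $\alpha_i$ and the errors may be dependent.
- The link has Hölder smoothness $s\ge1$, and the average derivative $\lambda_i=\int\varphi(x)g'(\beta_i^{\mathrm T}x)\,dx$ is bounded below by a positive constant. Here $\varphi$ is a fixed $C^\infty$ radial density supported in $\mathbb B$. The link need not be monotone.

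With $\delta$ as in (1.1), define $h\in(0,1]$ and $\ell$ by
$$nm\,h^{2s+1}\ell^{\,q}=1,\qquad \ell=\min(1,h/\delta). \tag{2.2}$$
Then $h^{2s}$ is the larger of the two terms in (1.1).

### 2.2 Estimation method

Let $k=\lfloor m/2\rfloor$ and $N=nk$. Split the visits into the blocks $B_1=\{1,\dots,k\}$ and $B_2=\{k+1,\dots,2k\}$. All our estimators are built from integrals of the subjects' regression functions, so we first explain how these integrals are estimated.

Take test functions $\psi_1,\dots,\psi_n$ supported in $\mathbb B$, a block $t$, and a reference value $z_0$ with $\|z_0\|\le1$. List the $N$ covariate pairs of the block as $(X_l,Z_l)$. Let $\mathcal R$ consist of the functions $R(x,z)=G(\beta^{\mathrm T}x)+a^{\mathrm T}z$ with $\|\beta\|\le1$, $\|a\|\le1$, $|G|\le1$ and $G$ 1-Lipschitz. Define
$$\Delta_i(w)=\sup_{R\in\mathcal R}\left|\frac1N\sum_{l=1}^Nw_l\psi_i(X_l)R(X_l,Z_l)-\int\psi_i(x)R(x,z_0)\,dx\right|.$$
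Let $\hat w$ be the minimizer of smallest Euclidean norm of the convex function $\sum_i\Delta_i(w)^2$ on $[-5L^4,5L^4]^N$, where $L$ is the constant in the conditions. Put
$$\hat I_i^t(\psi_i;z_0)=\frac1k\sum_{j\in B_t}\hat w_{ij}\psi_i(X_{ij})Y_{ij}. \tag{2.3}$$
The weights are recomputed for each family of test functions. We omit $z_0$ when it is zero, and write $\iota_r$ for the $r$-th coordinate vector.

**Step 1.** Let $v_i^t\in\mathbb R^d$ have coordinates $\hat I_i^t(-\partial_r\varphi)$, and let $\bar v=n^{-1}\sum_iv_i^1$. By integration by parts, $v_i^t$ targets $\lambda_i\beta_i$. Let $T(v)$ have first coordinate one and remaining coordinates $v_r/\max(v_1,L^{-2})$, truncated to $[-L,L]$.

Take $\hat\theta$ from the corresponding coordinates of $T(\bar v)$. Take $\hat b_i$ from $T(v_i^1)$ if $\sigma\ge m^{-1/2}$, and from $T(\bar v)$ otherwise. Set $\hat\gamma_i=(1,\hat\theta^{\mathrm T},\hat b_i^{\mathrm T})^{\mathrm T}$ and
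$$\hat\alpha_r=\frac1n\sum_i\{\hat I_i^1(\varphi;\iota_r)-\hat I_i^1(\varphi;0)\}.$$
Under (S), all $\lambda_i$ equal a single number $\lambda$, because $\varphi$ is radial. We then also define
$$\hat M=\frac1n\sum_iv_i^1(v_i^2)^{\mathrm T},\qquad \hat\lambda=\{\max(\operatorname{tr}\hat M,L^{-2})\}^{1/2},\qquad \hat\beta=\bar v/\hat\lambda,\qquad \hat\Omega=\hat M/\hat\lambda^2.$$

Let $\bar\alpha$, $\bar\beta$ and $\bar\Omega$ be the averages of the unobserved $\alpha_i$, $\beta_i$ and $\beta_i\beta_i^{\mathrm T}$. In the next two theorems, $C$ depends only on $s,d,d_2,L$ and the fixed kernels.

**Theorem 1.** *Assume Conditions (C1)–(C3) and $n,m\ge2$.*

*(i) Under either normalization, $E\|\hat\theta-\theta\|^2+E\|\hat\alpha-\bar\alpha\|^2\le C/(nm)$.*

*(ii) Under (S), $E\|\hat\beta-\bar\beta\|^2+E\|\hat\Omega-\bar\Omega\|^2\le C/(nm)$.*

Thus, under (S), two visits give root-$n$ consistent estimators $\hat\beta$ of $E\beta_i$ and $\hat\Omega-\hat\beta\hat\beta^{\mathrm T}$ of $\operatorname{Cov}(\beta_i)$, with no model for $F$. If $F$ is fixed and $n,m\to\infty$, then $\sqrt n(\hat\beta-E\beta_i)\to N\{0,\operatorname{Cov}(\beta_i)\}$ in distribution.

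**Step 2.** Let $K$ be a $C^\infty$ kernel supported in $[-1/(4Ld),1/(4Ld)]$, with $\int K=1$ and $\int t^lK(t)\,dt=0$ for integers $1\le l<s$. Write $K_a(t)=K(t/a)/a$, and define
$$\psi_i(x)=K_h(\hat\gamma_i^{\mathrm T}x)\prod_{r=2}^{d-q}K(x_r)\prod_{r=d-q+1}^{d}K_\ell(x_r). \tag{2.4}$$
This kernel is supported in $\{\|x\|\le1/2\}$ and targets $g(0)$. The better $b_i$ is known, the wider the kernel can be in the last $q$ coordinates.

It remains to move the kernel to the index value $u$. Under (A), a translation does this:
$$\hat g(u)=\frac1n\sum_i\hat I_i^2\{\psi_i(\cdot-u\iota_1)\}. \tag{2.5}$$
Under (S), a translation generally moves the subjects' indices by different amounts. Instead, let $\mathcal C_u\psi$ and $\mathcal S_u\psi$ be the solutions at time $u$ of the wave equation $\partial_u^2W=\sum_r\partial_r^2W$. Their initial values and velocities are $(\psi,0)$ and $(0,-\partial_1\psi)$, respectively. Define
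$$\hat g(u)=\frac1n\sum_i\hat I_i^2(\mathcal C_u\psi_i)+\frac{1}{\max(\hat\beta_1,L^{-1})}\,\frac1n\sum_i\hat I_i^2(\mathcal S_u\psi_i). \tag{2.6}$$
The two terms estimate the even and odd parts of $g$.

**Theorem 2.** *Assume Conditions (C1)–(C3) and $n,m\ge2$. The estimator (2.5) under (A), and the estimator (2.6) under (S), satisfy*
$$\sup_{|u|\le1/2}E\{\hat g(u)-g(u)\}^2\le Ch^{2s}.$$

**Remark 1:** The eigenvalue bound on the error covariance is used only for the overall mean of the errors. Without it, Theorem 1 is unchanged and Theorem 2 holds with an extra term $C/n$. This covers a random intercept outside the link.

**Remark 2:** Theorems 1 and 2 also hold for serially dependent covariates with a known law. Suppose that the conditional law of $(X_{ij},Z_{ij})$ given the subject's earlier covariates is known and obeys the bounds in (C1), and that the other independence assumptions are kept. One then replaces $\hat w$ by the weights (A.1), computed from that conditional law. The proof of Lemma A.1 covers this case.

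## 3 Lower Bounds for PLSiM with Random Coefficients

The estimator $\hat g$ uses a subject's other visits only to orient a kernel. One might expect the full likelihood to do much better, particularly when $m>q$, since a subject's $m$ indices are then functions of only $q$ unknowns. The next result shows that no improvement in rate is possible. The Hölder norm $\|\cdot\|_{s,I}$ is defined in the Appendix.

**Theorem 3.** *Let $s\ge1$, $n,m\ge2$ and $\sigma\in(0,1]$, and take either normalization. Assume (C1) and (C2), with $\alpha_i\equiv\alpha$ and with i.i.d. $N(0,1)$ errors independent of the $b_i$. If $q\ge1$, assume that $F$ has a density bounded by $L\sigma^{-q}$. For every $g_0\in C^\infty(\mathbb R)$ and $\varepsilon>0$,*
$$\inf_{\tilde g}\ \sup_{\|g-g_0\|_{s,\mathbb R}\le\varepsilon}E\int_{-1/2}^{1/2}(\tilde g-g)^2\ \ge\ c\,h^{2s}.$$
*The estimator $\tilde g$ may use $\theta$, $\alpha$, $F$ and the covariate law. The constant $c>0$ depends only on $s,d,L,g_0$ and $\varepsilon$.*

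**Corollary 1.** *Let $L$ be sufficiently large in terms of $s,d,d_2$, and take either normalization. Over all models satisfying (C1)–(C3), the minimax integrated squared error on $[-1/2,1/2]$ has the order (1.1), uniformly in $n,m\ge2$ and $\sigma\in(0,1]$. In particular:*

*(i) If $\sigma=1$ and $m$ is bounded, the rate is $n^{-2s/(2s+1+q)}$. For $q=d-1$ this is $n^{-2s/(2s+d)}$.*

*(ii) If $q\ge1$, the rate $(nm)^{-2s/(2s+1)}$ is attainable if and only if $\min(\sigma,m^{-1/2})\lesssim(nm)^{-1/(2s+1)}$. For $\sigma=1$ this means $m\gtrsim n^{2/(2s-1)}$.*

For example, the application in Ma et al. (2014) has nine index covariates. With $d=9$, $s=2$ and bounded $m$, a fully random index changes the rate from $n^{-4/5}$ to $n^{-4/13}$.

**Remark 3:** The lower bound on $\lambda_i$ cannot simply be deleted, because the visits must carry information about $b_i$. If $g_0=0$, $\sigma=1$ and $m^{1+q}\le n^{2s}$, the bound in Theorem 3 rises to $c(nm)^{-2s/(2s+1+q)}$.

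Condition (C1) lets the covariates that carry random coefficients come near zero. This excludes a random intercept inside the link, and the exclusion is necessary.

**Theorem 4.** *Let $Y_{ij}=g(a_i+\beta^{\mathrm T}X_{ij})+e_{ij}$, where $\beta$ is known and the $a_i$ and $e_{ij}$ are i.i.d. $N(0,1)$, independent of the covariates. Let $g_0(u)=u$, $s\ge1$ and $\varepsilon>0$. There is $c=c(s,\varepsilon)>0$ such that, for every design and all $n,m\ge2$,*
$$\inf_{\tilde g}\ \sup_{\|g-g_0\|_{s,\mathbb R}\le\varepsilon}E\int_{-1/2}^{1/2}(\tilde g-g)^2\ \ge\ c\,(m\log n)^{-s}.$$

## 4 Discussion

Under (C1)–(C3), the two extensions proposed by Ma et al. (2014) behave very differently. Random linear coefficients leave the rate for the link unchanged. Each random index coefficient adds a dimension until the subjects' coefficients can be located to within the univariate bandwidth. This matters for study design. For a fixed total $nm$, the rate of Cai and Yuan (2011) never improves when subjects are traded for visits. With random index coefficients of fixed spread, it improves polynomially in $m$ up to the threshold in Corollary 1.

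Several limitations remain. The random effects are independent of the covariates, and serial dependence in the covariates is covered only when their law is known. The link estimator uses $s$, $\sigma$ and the list of random coefficients. We have not derived its limiting distribution or studied it numerically. Finally, Theorem 4 is a lower bound only, and we do not claim that it is sharp.

## Appendix

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_r$ for the Lebesgue $L^r$ norm. For an interval $I$ and $r=\lceil s\rceil-1$, let $\|g\|_{s,I}$ be the largest of the sup norms of $g,\dots,g^{(r)}$ on $I$ and the $(s-r)$-Hölder constant of $g^{(r)}$ there. The standard normal density is $\phi$, and KL denotes Kullback–Leibler divergence. The positive constants $c$ and $C$ may change between lines, but never depend on $n$, $m$ or $\sigma$.

### A.1 Three Conditions

Fix $L\ge2$ and $s\ge1$, and let $p=\max(2s,4)$.

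(C1) The pairs $(X_{ij},Z_{ij})$ are i.i.d. and independent of all random effects and errors, with $\|X_{ij}\|\le L$ and $\|Z_{ij}\|\le L$. The density $f$ of $X_{ij}$ is at most $L$. For $x\in\mathbb B$, $f(x)\ge1/L$, and the eigenvalues of $\Gamma(x)=\operatorname{Cov}(Z_{ij}\mid X_{ij}=x)$ are at least $1/L$.

(C2) The triples $(b_i,\alpha_i,e_i)$, where $e_i=(e_{i1},\dots,e_{im})^{\mathrm T}$, are i.i.d. Almost surely, $\|\gamma_i\|\le L$ and $\|b_i-b_{i'}\|\le L\sigma$. Moreover, $E\|\alpha_i\|^p\le L^p$, $Ee_{ij}=0$, $E|e_{ij}|^p\le L^p$, and the eigenvalues of $\operatorname{Cov}(e_i)$ are at most $L$.

(C3) $\|g\|_{s,[-L,L]}\le L$, and $\lambda_i\ge1/L$ almost surely.

The last requirement holds, for instance, if $g'\ge1/L$.

### A.2 Four Lemmas

Let $\mathcal F_1$ be generated by all the $(b_i,\alpha_i,e_i)$, and let $\mathcal F_2$ be generated by $\mathcal F_1$ and the covariates of block 1. Put
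$$c_{ij}=1+\|\alpha_i\|+|e_{ij}|,\qquad H_i^2=\frac1k\sum_{j\le2k}c_{ij}^2,\qquad \bar e_i^{\,t}=\frac1k\sum_{j\in B_t}e_{ij}.$$
By (C2) and Jensen's inequality, $EH_i^p\le C$. The target of (2.3) is
$$I_i^t=\int\psi_i(x)\{g(\beta_i^{\mathrm T}x)+\alpha_i^{\mathrm T}z_0+\bar e_i^{\,t}\}\,dx.$$

**Lemma A.1.** *Assume (C1)–(C3) and $n,m\ge2$.*

*(i) If the test functions $\psi_i$ and the scalars $a_i$ are $\mathcal F_t$-measurable and $\|\psi_i\|_2^2\le\nu$, then*
$$E\left[\Big\{\frac1n\sum_ia_i(\hat I_i^t-I_i^t)\Big\}^2\,\Big|\,\mathcal F_t\right]\le\frac{C\nu}{N}\cdot\frac1n\sum_ia_i^2H_i^2.$$

*(ii) If all $\psi_i$ equal one fixed bounded function, then $E|\hat I_i^t-I_i^t|^p\le Cm^{-p/2}$.*

*Proof.* Condition on $\mathcal F_t$. With $\mu_Z(x)=E(Z\mid X=x)$, define for $x\in\mathbb B$
$$w^0(x,z)=\frac{1+\{z_0-\mu_Z(x)\}^{\mathrm T}\Gamma(x)^{-1}\{z-\mu_Z(x)\}}{f(x)}, \tag{A.1}$$
and let $w^0=0$ elsewhere. Then $|w^0|\le5L^4$. On $\mathbb B$ we have $E(w^0\mid X)=1/f(X)$ and $E(w^0Z\mid X)=z_0/f(X)$. Hence $E(w^0\psi_iR)=\int\psi_i(x)R(x,z_0)\,dx$ for all $R\in\mathcal R$.

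On $\mathbb B\times\{\|z\|\le L\}$, the class $\mathcal R$ has sup-norm metric entropy $O(1/\varepsilon)$. The class $\{w^0\psi_iR\}$ therefore has envelope $C|\psi_i|$ and a bounded uniform entropy integral. For $r\ge2$, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^r$ norm of the supremum of its empirical process by a constant times the $L^r(P)$ norm of the envelope. Thus $E\Delta_i(w^0)^2\le C\nu/N$. In case (ii), also $E\Delta_i(w^0)^p\le CN^{-p/2}$. Since $w^0$ is feasible,
$$E\,\frac1n\sum_i\Delta_i(\hat w)^2\le\frac{C\nu}N,\qquad\text{and in case (ii)}\quad E\Delta_i(\hat w)^p\le CN^{-p/2}. \tag{A.2}$$

Now condition also on the unordered set of the $N$ covariate pairs. The minimizer of smallest norm is unique, so the weight attached to each pair is fixed by this conditioning. The pairs are assigned to the positions $(i,j)$ by a uniform random permutation $\pi$. We have $\hat I_i^t=k^{-1}\sum_{j\in B_t}A_{ij}\{\pi(i,j)\}$, where
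$$A_{ij}(l)=\hat w_l\psi_i(X_l)\{g(\beta_i^{\mathrm T}X_l)+\alpha_i^{\mathrm T}Z_l+e_{ij}\},\qquad |A_{ij}(l)|\le Cc_{ij}|\psi_i(X_l)|.$$
For $x\in\mathbb B$, the function $g(\beta_i^{\mathrm T}x)+\bar e_i^{\,t}+\alpha_i^{\mathrm T}z$ agrees with a member of $CH_i\mathcal R$. It follows that
$$|E_\pi\hat I_i^t-I_i^t|\le CH_i\Delta_i(\hat w). \tag{A.3}$$
Hoeffding's (1951) variance formula gives $\operatorname{Var}_\pi\sum_rD\{r,\pi(r)\}\le(N-1)^{-1}\sum_{r,l}D(r,l)^2$ for any array $D$. Hence
$$\operatorname{Var}_\pi\Big(\frac1n\sum_ia_i\hat I_i^t\Big)\le\frac{Ck}{N^3}\sum_ia_i^2H_i^2\sum_l\psi_i(X_l)^2.$$
The right side has expectation at most $(C\nu/N)\,n^{-1}\sum_ia_i^2H_i^2$. The squared bias obeys the same bound by (A.2), (A.3) and the Cauchy–Schwarz inequality. This proves (i).

For (ii), reveal the $k$ pairs assigned to subject $i$ one at a time. Revealing the pair at visit $j$ changes the conditional mean of its own summand by at most $Cc_{ij}$. It changes that of a later summand $j'$ by at most $Cc_{ij'}/(N-k)\le Cc_{ij'}/k$. The martingale increments of $\hat I_i^t$ are therefore bounded by $C(c_{ij}+H_i)/k$, and the squares of these bounds sum to at most $CH_i^2/k$. Azuma's inequality gives $E_\pi|\hat I_i^t-E_\pi\hat I_i^t|^p\le CH_i^pk^{-p/2}$. Together with (A.2) and (A.3), this proves (ii).

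In the setting of Remark 2, the variables
$$w^0_{ij}\psi_i(X_{ij})Y_{ij}-\int\psi_i(x)\{g(\beta_i^{\mathrm T}x)+\alpha_i^{\mathrm T}z_0+e_{ij}\}\,dx$$
are martingale differences given $\mathcal F_t$. Their conditional variances are at most $C\nu c_{ij}^2$, and in case (ii) they are bounded by $Cc_{ij}$. Orthogonality gives (i), and Azuma's inequality gives (ii). □

**Lemma A.2.** *Let $\psi$ be smooth and supported in $\{\|x\|\le1/2\}$, and let $|u|\le1/2$. Then $\mathcal C_u\psi$ and $\mathcal S_u\psi$ are supported in $\mathbb B$ and have $L^2$ norms at most $\|\psi\|_2$. For every unit vector $\beta$ and continuous function $G$,*
$$\int\mathcal C_u\psi(x)\,G(\beta^{\mathrm T}x)\,dx=\int\psi(x)\,\frac{G(\beta^{\mathrm T}x+u)+G(\beta^{\mathrm T}x-u)}2\,dx,$$
$$\int\mathcal S_u\psi(x)\,G(\beta^{\mathrm T}x)\,dx=\beta_1\int\psi(x)\,\frac{G(\beta^{\mathrm T}x+u)-G(\beta^{\mathrm T}x-u)}2\,dx.$$

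*Proof.* The support statement is the unit propagation speed of the wave equation. With the Fourier transform $\int e^{-\mathrm i\xi^{\mathrm T}x}\psi(x)\,dx$, the two operators have multipliers $\cos(u\|\xi\|)$ and $-\mathrm i\xi_1\sin(u\|\xi\|)/\|\xi\|$. Both have modulus at most one, which gives the norm bounds.

At $\xi=t\beta$, the multipliers equal $(e^{-\mathrm iut}+e^{\mathrm iut})/2$ and $\beta_1(e^{-\mathrm iut}-e^{\mathrm iut})/2$. The restriction of the Fourier transform of a finite signed measure to this line is the transform of its image under $x\mapsto\beta^{\mathrm T}x$. The two image measures are therefore the stated combinations of translates of the image of $\psi(x)\,dx$. □

The remaining two lemmas serve the lower bound. Fix an integer $J>s+q$ and a nonzero $C^\infty$ function $\eta$ supported in $(0,1)$, with $0\le\eta\le1$. Define signs $\kappa_l$ by $\sum_{l=0}^{2^J-1}\kappa_lz^l=\prod_{r=0}^{J-1}(1-z^{2^r})$. For $\tau\in\{-1,1\}^{\mathbb Z}$, let
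$$\Psi(x)=\sum_{l=0}^{2^J-1}\kappa_l\eta(2^Jx-l),\qquad \Phi_\tau(x)=\sum_{l\in\mathbb Z}\tau_l\Psi(x-l).$$
Let $V$ be $\eta(U)$ times an independent fair sign, where $U$ is uniform on $(0,1)$. Put $\xi_t(x)=1\{\Phi_\tau(x)>t\}-P(V>t)$. In both lemmas, $h$ is any number in $(0,1]$.

**Lemma A.3.** *Let $A$ be a smooth function supported in a fixed ball, with all derivatives of order at most $J$ bounded by one. Let $\beta,\beta'$ arise from $\gamma=(1,\theta^{\mathrm T},b^{\mathrm T})^{\mathrm T}$ and $\gamma'=(1,\theta^{\mathrm T},b'^{\mathrm T})^{\mathrm T}$ under either normalization, where $\|\gamma\|,\|\gamma'\|\le L$. Uniformly in $\tau,t,t'$,*
$$\left|\int A(x)\,\xi_t(\beta^{\mathrm T}x/h)\,dx\right|\le Ch^J,$$
$$\left|\int A(x)\,\xi_t(\beta^{\mathrm T}x/h)\,\xi_{t'}(\beta'^{\mathrm T}x/h)\,dx\right|\le C\min\Big(1,\frac h{\|b-b'\|}\Big)^J.$$

*Proof.* We first show that $\xi_t$ has a $J$-fold primitive bounded by $C$. Split the indicator of $(t,\infty)$ into its even and odd parts $\chi_+$ and $\chi_-$.

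The function $|\Phi_\tau|$ has period $2^{-J}$, and $V$ is symmetric. Thus $\chi_+(\Phi_\tau)-P(V>t)$ is periodic with mean zero, and it has bounded periodic primitives of every order.

On $[0,1]$ we have $\chi_-\{\Phi_\tau(x)\}=\tau_0\sum_l\kappa_l\chi_-\{\eta(2^Jx-l)\}$. The operator $P\mapsto\sum_l\kappa_lP(\cdot+l)$ is a product of $J$ differences, so it annihilates polynomials of degree below $J$. Hence $\chi_-(\Phi_\tau)$ is orthogonal to these polynomials on $[0,1]$, and likewise on every $[l,l+1]$. Its restriction to each such interval therefore has a $J$-fold primitive that is supported in the interval and bounded by one. Adding the primitives proves the claim.

For the first inequality, integrate by parts $J$ times in the direction of $\beta$, noting that $\|\beta\|\ge1$. For the second, the bound $C$ is trivial, so assume $b\ne b'$. Let $o=(b-b')/\|b-b'\|$, and let $v$ be the unit vector proportional to $(-b'^{\mathrm T}o,0^{\mathrm T},o^{\mathrm T})^{\mathrm T}$. Then $v^{\mathrm T}\beta'=0$ and $v^{\mathrm T}\beta\ge c\|b-b'\|$. The factor $\xi_{t'}(\beta'^{\mathrm T}x/h)$ is constant on lines parallel to $v$. Integrating by parts $J$ times along these lines gives the factor $(h/v^{\mathrm T}\beta)^J$. □

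**Lemma A.4.** *In the setting of Theorem 3, let $0<c_0\le1$, $\epsilon=c_0h^s$ and $g_\tau=g_0+\epsilon\Phi_\tau(\cdot/h)$. Let $P_\tau$ be the law of one subject's data under $g_\tau$. There is a law $Q$, not depending on $\tau$, such that*
$$\mathrm{KL}(P_\tau,Q)\le Cc_0\,m\,h^{2s}\min(1,h/\delta)^q,$$
*where $C$ does not depend on $c_0$ or $h$.*

*Proof.* Since $\alpha$ and the law of $Z$ given $X$ are known, we may omit the linear part. If $q=0$ or $h\ge\delta$, let $Q$ be the law under $g_0$. Conditioning on $b_i$ gives $\mathrm{KL}(P_\tau,Q)\le m\epsilon^2/2$. Assume from now on that $q\ge1$ and $h<\delta$. Then $\epsilon\le\delta\le m^{-1/2}$.

*Step I: reduction to a smooth design.* Choose a compactly supported $C^\infty$ density $f_*$ and an integer $C_1$, depending only on $d$ and $L$, such that $f\le C_1f_*$. Let $P_\tau^*$ be the law of a subject with $M=C_1m$ visits and covariate density $f_*$.

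Retain each visit with probability $f(X)/\{C_1f_*(X)\}$. Report the first $m$ retained visits, or report failure if there are fewer. The number retained is binomial with integer mean $m$, so success has probability at least $1/2$. Given success, the report has law $P_\tau$.

Apply the same operation to any law $Q^*$ with the same covariate marginal as $P_\tau^*$, and let $Q$ be the law of the report given success. The two success probabilities agree, so the data-processing inequality gives $\mathrm{KL}(P_\tau,Q)\le2\,\mathrm{KL}(P_\tau^*,Q^*)$. We take $Q^*$ to be the law of
$$Y_j=g_0(\beta^{\mathrm T}X_j)+\epsilon V_j+e_j,\qquad j=1,\dots,M,$$
where $b\sim F$ and the $V_j$ are independent copies of $V$, independent of everything else.

*Step II: localizing the random effect.* Partition $\mathbb R^q$ into cubes of side $\delta$. At most $C(\sigma/\delta)^q$ cubes $D$ have $F(D)>0$. Let $\chi_D^2$ be the chi-square divergence of $P_\tau^*$ from $Q^*$ when $b$ is drawn from $F(\cdot\mid D)$ in both. By joint convexity of KL, and since KL is at most the chi-square divergence,
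$$\mathrm{KL}(P_\tau^*,Q^*)\le\sum_DF(D)\chi_D^2. \tag{A.4}$$

Fix $D$, and let $b,b'$ be independent draws from $F(\cdot\mid D)$. Put
$$\mu(x)=E_b\,g_0(\beta^{\mathrm T}x),\qquad a_b(x)=g_0(\beta^{\mathrm T}x)-\mu(x).$$
On the support of $f_*$ we have $|a_b|\le C\delta$, and the derivatives of $a_b$ up to order $J$ are bounded by $C$. Let $p^1$ and $p^0$ be the two conditional densities of the responses given the covariates. Since $a_b(x)+\epsilon V$ has mean zero, Jensen's inequality for the logarithm gives
$$p^0(y\mid x)\ge\prod_{j=1}^M\Big[\phi\{y_j-\mu(x_j)\}\,e^{-E\{a_b(x_j)+\epsilon V\}^2/2}\Big]\ge c\prod_{j=1}^M\phi\{y_j-\mu(x_j)\}.$$
Use this bound in the denominator of $\chi_D^2=E_X\int(p^1-p^0)^2/p^0$, and expand the square. The identity $\int\phi(y-a)\phi(y-a')/\phi(y)\,dy=e^{aa'}$ and the independence of the covariates across visits yield
$$\chi_D^2\le C\,E_{b,b'}\big(A_{11}^M-A_{10}^M-A_{01}^M+A_{00}^M\big). \tag{A.5}$$
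Here, with $H(x;t,t')=\exp[\{a_b(x)+\epsilon t\}\{a_{b'}(x)+\epsilon t'\}]$,
$$A_{11}=\int f_*(x)\,H\{x;\Phi_\tau(\beta^{\mathrm T}x/h),\Phi_\tau(\beta'^{\mathrm T}x/h)\}\,dx.$$
A subscript $0$ means that the corresponding $\Phi_\tau$ is replaced by an independent copy of $V$ and averaged over it. All four quantities lie in $[0,e^{C/m}]$.

*Step III: cancellation.* For a $C^1$ function $G$,
$$G\{\Phi_\tau(z)\}-EG(V)=\int_{-1}^1\xi_t(z)G'(t)\,dt.$$
Applying this identity in one argument of $H$, and then in both, gives
$$A_{10}-A_{00}=\int_{-1}^1\!\int f_*(x)\,E\{\partial_tH(x;t,V)\}\,\xi_t(\beta^{\mathrm T}x/h)\,dx\,dt,$$
$$A_{11}-A_{10}-A_{01}+A_{00}=\int_{-1}^1\!\int_{-1}^1\!\int f_*(x)\,\partial_t\partial_{t'}H(x;t,t')\,\xi_t(\beta^{\mathrm T}x/h)\,\xi_{t'}(\beta'^{\mathrm T}x/h)\,dx\,dt\,dt'.$$
The $x$-derivatives up to order $J$ of $f_*\partial_tH$ are $O(\epsilon)$, and those of $f_*\partial_t\partial_{t'}H$ are $O(\epsilon^2)$. By Lemma A.3, $|A_{10}-A_{00}|$ and $|A_{01}-A_{00}|$ are at most $C\epsilon h^J$. The mixed difference is at most $C\epsilon^2\min(1,h/\|b-b'\|)^J$ in absolute value.

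The map $z\mapsto z^M$ has Lipschitz constant $Cm$ on $[0,e^{C/m}]$. Therefore (A.5) gives
$$\chi_D^2\le Cm\left\{\epsilon h^J+\epsilon^2E_{b,b'}\min\Big(1,\frac h{\|b-b'\|}\Big)^J\right\}.$$
Since $J>q$ and the density of $F$ is at most $L\sigma^{-q}$,
$$F(D)\,E_{b,b'}\min\Big(1,\frac h{\|b-b'\|}\Big)^J\le\sup_b\int\min\Big(1,\frac h{\|b-b'\|}\Big)^JdF(b')\le C(h/\sigma)^q.$$
Summing over the cubes in (A.4), we obtain
$$\mathrm{KL}(P_\tau^*,Q^*)\le Cm\{\epsilon h^J+\epsilon^2(h/\delta)^q\}\le Cc_0mh^{2s}(h/\delta)^q,$$
where the last step uses $J>s+q$ and $\delta\le1$. □

### A.3 Proof of Theorem 1

We have $\int\partial_r\varphi=0$ and $-\int\partial_r\varphi(x)g(\beta_i^{\mathrm T}x)\,dx=\lambda_i\beta_{ir}$. Lemma A.1 therefore gives
$$E\Big\|\bar v-\frac1n\sum_i\lambda_i\beta_i\Big\|^2\le\frac CN,\qquad E\|v_i^t-\lambda_i\beta_i\|^p\le Cm^{-p/2}. \tag{A.6}$$
Under either normalization, $\lambda_i\beta_i=\omega_i\gamma_i$ with $\omega_i\ge L^{-2}$. Hence $n^{-1}\sum_i\lambda_i\beta_i=\bar\omega\gamma^*$, where $\bar\omega\ge L^{-2}$ and $\gamma^*$ is a convex combination of the $\gamma_i$.

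The definition of $T$ implies $\|T(v)-\gamma\|\le C\|v-\omega\gamma\|$ whenever $\gamma$ has first coordinate one, $\|\gamma\|\le L$ and $\omega\ge L^{-2}$. By (A.6),
$$E\|T(\bar v)-\gamma^*\|^2\le C/N,\qquad E\|T(v_i^1)-\gamma_i\|^p\le Cm^{-p/2}. \tag{A.7}$$
The common coordinates of $\gamma^*$ equal $\theta$, which proves the bound for $\hat\theta$. The targets of $\hat I_i^1(\varphi;\iota_r)$ and $\hat I_i^1(\varphi;0)$ differ by $\alpha_{ir}$, so Lemma A.1(i) gives the bound for $\hat\alpha$. As $N\ge nm/3$, part (i) follows.

Under (S),
$$\hat M-\lambda^2\bar\Omega=\frac1n\sum_iv_i^1(v_i^2-\lambda\beta_i)^{\mathrm T}+\frac1n\sum_i(v_i^1-\lambda\beta_i)\lambda\beta_i^{\mathrm T}.$$
The vector $v_i^1$ is $\mathcal F_2$-measurable with $\|v_i^1\|\le CH_i$, and $EH_i^4\le C$. Apply Lemma A.1(i) entrywise, with $t=2$ for the first sum and $t=1$ for the second. This gives $E\|\hat M-\lambda^2\bar\Omega\|^2\le C/N$.

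Since $\operatorname{tr}\bar\Omega=1$ and $\lambda\ge1/L$, we get $E(\hat\lambda^2-\lambda^2)^2\le C/N$. Part (ii) now follows from (A.6), the bound $\hat\lambda\ge1/L$, and the identities
$$\hat\beta-\bar\beta=\frac{(\bar v-\lambda\bar\beta)+(\lambda-\hat\lambda)\bar\beta}{\hat\lambda},\qquad \hat\Omega-\bar\Omega=\frac{(\hat M-\lambda^2\bar\Omega)+(\lambda^2-\hat\lambda^2)\bar\Omega}{\hat\lambda^2}.\qquad\square$$

### A.4 Proof of Theorem 2

The kernels (2.4) use block 1 only, so they are $\mathcal F_2$-measurable. The linear change of variables $x_1\mapsto\hat\gamma_i^{\mathrm T}x$ has Jacobian one. It shows that
$$\|\psi_i\|_1\le C,\qquad \|\psi_i\|_2^2\le\nu:=C/(h\ell^q),$$
and that $\int\psi_iP=P(0)$ for every polynomial $P$ of degree below $s$. By (2.2), both $\nu/N$ and $1/N$ are at most $Ch^{2s}$.

Let $\rho_i$ be the maximum of $|\beta_i^{\mathrm T}x|$ on the support of $\psi_i$. Since $|\beta_i^{\mathrm T}x|\le|\gamma_i^{\mathrm T}x|$,
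$$\rho_i\le C(h+\|\hat\theta-\theta\|+\ell\|\hat b_i-b_i\|).$$
The quantity $\|T(\bar v)-\gamma^*\|$ is bounded and $s\ge1$, so (A.7) bounds its $2s$-th moment by $C/N$. The last $q$ coordinates of $\gamma^*$ are within $L\sigma$ of each $b_i$. With either choice of $\hat b_i$, (A.7) thus yields $E\|\hat b_i-b_i\|^{2s}\le C(\delta^{2s}+1/N)$. Since $\ell\delta\le h$,
$$E\rho_i^{2s}\le Ch^{2s}. \tag{A.8}$$
For $|u|\le1/2$, Taylor's theorem and polynomial reproduction give
$$\left|\int\psi_i(x)g(\beta_i^{\mathrm T}x\pm u)\,dx-g(\pm u)\right|\le C\rho_i^s. \tag{A.9}$$
By (C2), the mean $\bar e=n^{-1}\sum_i\bar e_i^{\,2}$ of the errors in block 2 has second moment at most $L/N$.

Under (A), the $i$-th term of (2.5) has target $\int\psi_i(x)g(\beta_i^{\mathrm T}x+u)\,dx+\bar e_i^{\,2}$. The result follows from Lemma A.1(i), (A.8) and (A.9).

Under (S), let $g_\pm(u)=\{g(u)\pm g(-u)\}/2$. By Lemma A.2, the propagated kernels are supported in $\mathbb B$ and have squared norms at most $\nu$. By the same lemma and (A.9), their targets are
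$$g_+(u)+\bar e_i^{\,2}+O(\rho_i^s)\qquad\text{and}\qquad\beta_{i1}g_-(u)+O(\rho_i^s).$$
Lemma A.1(i) and (A.8) show that the two averages in (2.6) differ from $g_+(u)$ and $\bar\beta_1g_-(u)$ by at most $Ch^{2s}$ in mean square. Finally, $\bar\beta_1\ge1/L$, so
$$\left|\frac{\bar\beta_1}{\max(\hat\beta_1,L^{-1})}-1\right|\le L|\hat\beta_1-\bar\beta_1|.$$
The right side has mean square at most $C/N$ by Theorem 1. Since $g=g_++g_-$, the proof is complete. □

### A.5 Proofs of Theorem 3 and Corollary 1

Take $h$ from (2.2). If $h>1/100$, replace it by $1/100$. This changes $h$ by a bounded factor and preserves the inequality $nmh^{2s+1}\min(1,h/\delta)^q\le1$.

The links of Lemma A.4 satisfy $\|g_\tau-g_0\|_{s,\mathbb R}\le Cc_0$, which is at most $\varepsilon$ for small $c_0$. The interval $[-1/2,1/2]$ contains $R\ge1/(2h)$ intervals of the form $[lh,(l+1)h]$. We vary only the corresponding signs. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{R/8}$ sign vectors at pairwise Hamming distance at least $R/8$. Any two of the resulting links satisfy
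$$\int_{-1/2}^{1/2}(g_\tau-g_{\tau'})^2\ge c\,c_0^2h^{2s}.$$
By Lemma A.4, $\mathrm{KL}(P_\tau^{\otimes n},Q^{\otimes n})\le Cc_0/h$. This also bounds the mutual information between a uniformly chosen $\tau$ and the data. For small $c_0$, Fano's inequality shows that any rule for identifying $\tau$ errs with probability at least $1/2$. Applying this to the link nearest to $\tilde g$ proves Theorem 3.

For Remark 3, only $q\ge1$ needs an argument. Take $h=(nm)^{-1/(2s+1+q)}$, and treat the support of $F$ as a single cell in Step II of Lemma A.4. Now $a_b=0$, and $\epsilon^2\le1/m$ because $m^{1+q}\le n^{2s}$. Steps I–III then give $\mathrm{KL}(P_\tau,Q)\le Cc_0mh^{2s+q}$, and the same use of Fano's inequality applies.

For Corollary 1, the upper bound is Theorem 2. For the lower bound, apply Theorem 3 with $g_0(u)=u/2$, $\varepsilon=1/4$, $\theta=0$, $\alpha=0$ and $F$ uniform on $[0,\sigma]^q$. For large $L$, all these models satisfy (C1)–(C3). With $h_1=(nm)^{-1/(2s+1)}$, equation (2.2) gives
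$$h=h_1\max(1,\delta/h_1)^{q/(2s+1+q)},$$
from which (i) and (ii) follow. □

### A.6 Proof of Theorem 4

Let $\omega^2=(2m+2)\log(8n)$, $\epsilon=c_0\omega^{-s}$ and $g^\vartheta(u)=u+\epsilon\sin(\omega u+\vartheta)$. These links belong to the stated class for small $c_0$. Condition on the covariates. For one subject, write $x_j=\beta^{\mathrm T}X_j$ and
$$G(a,t;y)=\phi(a)\prod_{j=1}^m\phi\{y_j-a-x_j-\epsilon\sin(t+\omega x_j)\}.$$
The response density under $g^\vartheta$ is $p_\vartheta(y)=\int G(a,\omega a+\vartheta;y)\,da$. The function $G$ is smooth and periodic in $t$, and its $t$-derivatives are integrable in $(a,y)$. Expanding it in a Fourier series gives
$$p_\vartheta(y)=\sum_{l\in\mathbb Z}e^{\mathrm il\vartheta}r_l(y),\qquad r_l(y)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ilt}\int G(a,t;y)e^{\mathrm il\omega a}\,da\,dt.$$
For fixed $(t,y)$, $G$ is proportional to a normal density in $a$ with variance $1/(m+1)$. For fixed $t$, it integrates to one over $(a,y)$. Hence
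$$\|r_l\|_1\le e^{-l^2\omega^2/(2m+2)}=(8n)^{-l^2}.$$
The total variation distance between $p_0$ and $p_\pi$ is therefore at most $2/(8n-1)$. For all $n$ subjects it is at most $1/3$. The two links satisfy $\int_{-1/2}^{1/2}(g^0-g^\pi)^2\ge c\epsilon^2$. Le Cam's two-point inequality now gives the lower bound $c\epsilon^2$, which has order $(m\log n)^{-s}$. □
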